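# The Minimax Rate of Non-Coherent Over-the-Air Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air (NCOTA) consensus lets $N$ wireless nodes optimize a common model with no schedule, topology information or channel state information. For $\mu$-strongly convex problems, Michelusi's NCOTA-DGD guarantees a mean-square error of $\mathcal O(1/\sqrt k)$ after $k$ frames. Noise-robust gradient tracking, which uses known mixing weights, reaches $\mathcal O(1/k)$. We show that the NCOTA physical layer, under the same second-moment condition on its noise, supports the error $\mathcal O(\Sigma^{(2)}/(\mu^2Nk)+e^{-k/\tau})$, where $\Sigma^{(2)}$ is the gradient variance. The first term is the centralized optimum, and the channel affects only $\tau$. For well-connected Rayleigh networks at a fixed aggregate signal-to-noise ratio, we prove that the minimax error is
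$$\frac{\Sigma^{(2)}}{\mu^2Nk}+\frac{e^{-k/N}}{Nk},$$
up to constants and to polylogarithmic factors of $N$ in the second term and its exponent. This holds once $k$ exceeds a polylogarithm of $N$. The converse covers all codes and schedules.

## I. Introduction

In sensor networks, robot swarms and on-device learning, $N\ge2$ nodes often have to solve
$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^d}F(\mathbf w),\qquad F(\mathbf w)=\frac1N\sum_{i=1}^Nf_i(\mathbf w),\tag{P}$$
without a server. Node $i$ has access only to stochastic gradients of $f_i$. When the nodes share a wireless channel, scheduling their transmissions and estimating their links become expensive as $N$ grows.

Michelusi [1] avoids both tasks by encoding states in transmitted energies. From the superposed signals, node $i$ obtains an unbiased estimate $\tilde{\mathbf d}_i$ of $\sum_j\Lambda_{ij}(\mathbf w_j-\mathbf w_i)$, where the average channel gains $\Lambda_{ij}$ are unknown. NCOTA decentralized gradient descent (NCOTA-DGD) combines it with a stochastic gradient $\mathbf g_i$:
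$$\mathbf w_i\leftarrow\Pi[\mathbf w_i+\gamma_k\tilde{\mathbf d}_i-\eta_k\mathbf g_i].$$
The main result of [1] bounds the mean-square error by $\mathcal O(1/\sqrt k)$. Two effects stand in the way of a better rate:

1. *Noise that does not shrink.* The error in $\tilde{\mathbf d}_i$ persists as the nodes approach agreement. The bound of [1] pays order $\gamma_k^2/\eta_k$ for this noise and $\eta_k^2/\gamma_k^2$ for disagreement. Their sum is at least $2\sqrt{\eta_k}$.
2. *Drift of the average.* Consensus does not correct noise that has entered the network average. Repeating transmissions reduces it only polynomially.

### A. Novelty and Contributions

We keep the physical layer of [1] and change what the nodes feed into it.

1. We transmit states modulo a shrinking period, in two copies offset by half a period. This gives an exactly linear consensus step whose noise scales with the disagreement. The resulting algorithm has error $\mathcal O(\ln^2(2N)/(Nk))$ under Rayleigh fading (Theorem 6).
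2. We apply this step to bits and round the result, which removes the drift. With a tree code against occasional failures, the error becomes $\mathcal O(\Sigma^{(2)}/(\mu^2Nk)+e^{-k/\tau})$ on every channel covered by [1] (Theorem 5). With exact gradients, convergence is geometric in mean square at constant transmit power.
3. We prove a converse that is valid for all schemes (Theorem 7). Together, these results give the minimax error as a joint function of $N$ and $k$, up to logarithms of $N$ (Theorem 8).

### B. Related work

The NCOTA framework has been extended to external interference [2] and to average consensus with power control [3]. Both extensions keep the DGD recursion.

For additive link noise and known weights, the rate $\mathcal O(1/\sqrt k)$ of [4] was improved by gradient tracking to $\tilde{\mathcal O}(1/k)$ [5] and then to $\mathcal O(1/k)$ [6]. The last is the best rate we know in this line of work. It remains $\mathcal O(1/k)$ with exact gradients, and it transmits amplified state differences with no amplitude constraint.

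Geometric convergence is known over error-free digital links [7]. Over noisy point-to-point links, tree codes [8], [9] preserve geometric convergence of consensus; see [10] and the discussion in [11]. Computation codes [12], [13] decode sums directly but rely on known channel coefficients. In our setting a node sees only a superposition with unknown real weights.

Several ingredients are borrowed:

- Modulo transmission of nearby models is due to Moniqua [14], where each neighbor's message is unwrapped separately. A superposition cannot be unwrapped that way, which is why we use two copies.
- Tree codes with backtracking are Schulman's [8]. Random time-invariant linear tree codes are due to Sukhavasi and Hassibi (see [10]). The use of a common linear code to protect a sum follows [12].
- The adaptive quantizer range follows [15], the stepsizes follow [16], and the growing batches follow [17].

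Known converses for distributed computation [11], [18] are based on cuts. Ours also starts from the information leaving one node, and then combines these single-node bounds through a covariance identity.

### C. Notation and Organization of the paper

$C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf a\|_{\mathbb E}=(\mathbb E\|\mathbf a\|^2)^{1/2}$, and $\mathrm{var}(\mathbf a)=\mathbb E\|\mathbf a-\mathbb E\mathbf a\|^2$. The product $\odot$ and the fractional part $\{\cdot\}$ act entrywise. The condition number is $\kappa=L/\mu$, where $L$ is the smoothness constant.

Secs. II and III describe the algorithms, Sec. IV states the guarantees, and Sec. V concludes. The longer proofs are in the Appendices.

## II. System Model and Folded NCOTA

Time is divided into frames. In each frame, a node may use the channel once and draw one stochastic gradient. The optimizer lies in a known compact convex set $\mathcal W$ of diameter $D$, which contains a cube $\mathbf c+[0,a]^d$ with $a>0$. We denote by $\Pi$ the projection onto $\mathcal W$ and by $\mathbf w_0\in\mathcal W$ a common starting point.

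### A. The NCOTA frame

We recall the construction of [1]. Fix codewords $\mathbf z_1,\dots,\mathbf z_M$ whose convex hull contains $\mathcal W$ and has diameter $Z$. Node $j$ writes its input $\mathbf v_j\in\mathcal W$ as a convex combination $\sum_m[\mathbf p_j]_m\mathbf z_m$ and sets $[\mathbf x_j]_m=\sqrt{EM[\mathbf p_j]_m}$. Independently of the other nodes, it transmits ($\chi_j=1$) with probability $p_{\rm tx}\in(0,1)$ and otherwise listens ($\chi_j=0$). The received signal and the estimate are
$$[\mathbf y_i]_m=\sum_{j\ne i}\chi_j[\mathbf h_{ij}]_m[\mathbf x_j]_m+[\mathbf n_i]_m,\tag{1}$$
$$\tilde{\mathbf d}_i=(1-\chi_i)\sum_{m=1}^M\frac{|[\mathbf y_i]_m|^2-N_0}{p_{\rm tx}(1-p_{\rm tx})EM}(\mathbf z_m-\mathbf v_i),\tag{2}$$
with independent noises $\mathbf n_i\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I)$. *Rayleigh fading* means $[\mathbf h_{ij}]_m\sim\mathcal{CN}(0,\Lambda_{ij})$, independently across pairs $(i,j)$ and frames.

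The unbiasedness and variance conditions below are established in [1] for Rayleigh fading and, with a modified frame, for a broad class of other channels.

**Assumption 1.** The gains $\Lambda_{ij}=\Lambda_{ji}\ge0$ have a Laplacian $\boldsymbol L$ whose second smallest eigenvalue is $\rho_2>0$. Given the past $\mathcal F$, which determines the inputs,
$$\mathbb E[\tilde{\mathbf d}_i|\mathcal F]=\sum_{j\neq i}\Lambda_{ij}(\mathbf v_j-\mathbf v_i),\qquad\frac1N\sum_i\mathrm{var}(\tilde{\mathbf d}_i|\mathcal F)\le\Sigma^{(1)}.$$

Let $\Lambda^*\ge\max_i\sum_{j\neq i}\Lambda_{ij}$ and $\varrho\ge\Lambda^*/\rho_2$. The matrix $\mathbf P=\mathbf I-\boldsymbol L/(2\Lambda^*)$ is symmetric and stochastic. Its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-1/(2\varrho)]$, so $\varrho\geq1/2$.

To *send* $\mathbf u_i\in[0,1]^d$, node $i$ uses the input $\mathbf v_i=\mathbf c+a\mathbf u_i$ and forms the output
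$$\mathbf o_i=\frac{\tilde{\mathbf d}_i}{2a\Lambda^*}=\sum_jP_{ij}(\mathbf u_j-\mathbf u_i)+\boldsymbol\xi_i,\qquad\mathbb E[\boldsymbol\xi_i|\mathcal F]=\mathbf 0.\tag{3}$$

**Definition 1 (noise levels).** Let $\nu,\bar\nu$ be numbers such that, for all $\mathcal F$-measurable masks $\boldsymbol\sigma_i\in\{0,1\}^d$,
$$\frac1N\sum_i\mathbb E[\|\boldsymbol\xi_i\|^2|\mathcal F]\le\nu,\qquad\mathbb E\Big[\Big\|\frac1N\sum_i\boldsymbol\sigma_i\odot\boldsymbol\xi_i\Big\|^2\Big|\mathcal F\Big]\le\bar\nu.$$
For $\beta\ge1$, the frame is *$\beta$-regular* if $\nu=\beta^2$ and $\bar\nu=\beta^2/N$ are admissible and $\mathbb E[e^{\|\boldsymbol\xi_i\|/\beta}|\mathcal F]\le2$ for all $i$.

Under Assumption 1, Jensen's inequality shows that $\nu=\bar\nu=\Sigma^{(1)}/(2a\Lambda^*)^2$ is always admissible. Until Sec. IV-D, the nodes know $N$ and the bounds $\Lambda^*,\varrho,\nu,\bar\nu$. They never need individual gains or identifiers.

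**Lemma 1.** *Under Rayleigh fading the frame is $\beta$-regular with*
$$\beta=\frac{2Z}{a\,p_{\rm tx}(1-p_{\rm tx})}\Big(1+\frac{2N_0}{E\Lambda^*}\Big).$$

*Proof.* Condition on $\mathcal F$ and put $\beta_0=\beta/4$. Given $\chi=(\chi_j)_j$, the variables $|[\mathbf y_i]_m|^2$ are exponential, and their means sum over $m$ to at most $EM\Lambda^*+MN_0$. By (2), $\|\mathbf o_i\|\le\beta_0X_i$, where $X_i$ is a convex combination of unit exponentials and the constants $0$ and $1$.

Jensen's inequality gives $\mathbb EX_i\le1$, $\mathbb EX_i^2\le2$ and $\mathbb Ee^{X_i/4}\le4/3$. Hence $\mathbb E\|\boldsymbol\xi_i\|^2\le2\beta_0^2$ and $\mathbb Ee^{\|\boldsymbol\xi_i\|/\beta}\le\frac43e^{1/4}<2$.

Given $\chi$, the $\mathbf o_i$ are independent. Their masked average therefore has conditional variance at most $2\beta_0^2/N$. Its conditional mean is
$$\frac1{Np_{\rm tx}(1-p_{\rm tx})}\sum_{i\ne j}(1-\chi_i)\chi_jP_{ij}\,\boldsymbol\sigma_i\odot(\mathbf u_j-\mathbf u_i).$$
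Since $\|\mathbf u_j-\mathbf u_i\|\le Z/a$ and $\sum_{j\ne i}P_{ij}\le1/2$, flipping one $\chi_j$ changes this mean by at most $2\beta_0/N$. The Efron–Stein inequality bounds its variance by $\beta_0^2/N$. The total variance is at most $3\beta_0^2/N\le\beta^2/N$. ∎

### B. Folded averaging

Suppose node $i$ holds a state $\boldsymbol\phi_i\in\mathbb R^d$. The *spread* of the states is $\max_{i,j}\|\boldsymbol\phi_i-\boldsymbol\phi_j\|_\infty$. A *folded step* with period $\Delta$ and $n$ repetitions proceeds as follows at every node $i$.

1. Send $\{\boldsymbol\phi_i/\Delta\}$ in $n$ frames, and $\{\boldsymbol\phi_i/\Delta+\frac12\mathbf 1\}$ in $n$ further frames.
2. In each coordinate, exactly one of the two values sent lies in $[\frac14,\frac34)$. Select that copy.
3. Add to that coordinate of $\boldsymbol\phi_i$ the mean of the $n$ selected outputs, multiplied by $\Delta$.

Suppose the spread is at most $\Delta/4$. In the copy selected by node $i$, no wrap-around separates its value from that of any other node. Thus $u_j-u_i=(\phi_j-\phi_i)/\Delta$ in that coordinate, and (3) gives
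$$\boldsymbol\phi_i\leftarrow\sum_jP_{ij}\boldsymbol\phi_j+\mathbf e_i,\qquad\mathbf e_i=\frac\Delta n\sum_{2n\text{ frames}}\boldsymbol\sigma_i\odot\boldsymbol\xi_i,\tag{4}$$
where the masks record the selection. This is a linear consensus step with noise proportional to $\Delta$.

Let $H=\lceil\varrho\ln(16N)\rceil$; any larger integer also works. The procedure $\mathrm{AVG}(S,\underline n,\bar n)$ has integer parameters $S,\underline n\ge1$ and a real parameter $\bar n>0$. It starts from states in $[0,1]^d$ and runs stages $\ell=0,\dots,S-1$. Stage $\ell$ consists of $H$ folded steps with
$$\Delta_\ell=8\cdot2^{-\ell},\qquad n_\ell=\underline n+\lceil\bar n2^{-\ell}\rceil.$$
The procedure uses at most $4H\bar n+2HS(\underline n+1)$ frames.

**Lemma 2.** *Let $\bar{\mathbf u}$ be the average of the initial states. There are an event $\mathcal G$ and a random vector $\boldsymbol\zeta$ such that, on $\mathcal G$, all final states satisfy $\|\boldsymbol\phi_i-\bar{\mathbf u}-\boldsymbol\zeta\|_\infty\le2^{-S}$. Conditionally on the past at the start of the procedure,*
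$$\mathbb E\boldsymbol\zeta=\mathbf 0,\qquad\mathbb E\|\boldsymbol\zeta\|^2\le\frac{256H\bar\nu}{\bar n},\qquad\mathbb P(\mathcal G^c)\le\frac{2^{13}SHN\nu}{\underline n}.$$
*If the frame is $\beta$-regular, then also $\mathbb P(\mathcal G^c)\le2NdSH\exp(-\underline n/(2^{17}H\beta^2))$.*

*Proof.* See Appendix A. ∎

### C. Local optimization state update

The first algorithm assumes a $\beta$-regular frame and gradient samples of norm at most $G$. For a budget of $K$ frames, set
$$A=2(D+G/L),\quad J=\lceil\kappa\ln(NK)\rceil,\quad\alpha=1-\frac1{2\kappa},\quad K_t=\frac{K\alpha^{J-1-t}}{8\kappa},$$
$$S=\lceil\log_2(dNK)\rceil,\qquad\underline n=\lceil2^{17}H\beta^2\ln(2dN^2KSH)\rceil.$$

**Algorithm 1 (Folded NCOTA).** Node $i$ starts at $\mathbf w_{i0}=\mathbf w_0$. For $t=0,\dots,J-1$:

1. Average $\lceil K_t\rceil$ gradient samples at $\mathbf w_{it}$ to get $\mathbf g_{it}$.
2. Run $\mathrm{AVG}(S,\underline n,K_t/(4H))$ from the state $\frac12\mathbf 1+(\mathbf w_{it}-\mathbf g_{it}/L-\mathbf w_0)/A$, obtaining $\boldsymbol\phi_i$.
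3. Set $\mathbf w_{i,t+1}=\Pi[\mathbf w_0+A(\boldsymbol\phi_i-\frac12\mathbf 1)]$.

The output is $\mathbf w_{iJ}$.

## III. Generalization to Exact Sums

The drift $\boldsymbol\zeta$ limits Algorithm 1 to a polynomial rate. We now remove it, using no property of the channel beyond Assumption 1.

### A. Exact sums of bits

**Lemma 3.** *Let each node hold a vector in $\{0,1\}^{cd}$, for an integer $c\ge1$. With conditional probability at least $127/128$ given the past, all nodes obtain the exact sum of these vectors. This takes a fixed number of frames*
$$T(c)\le Cc^2\varrho^2(1+N\nu+N^2\bar\nu)\ln^4(2N).$$

*Proof.* Run AVG $c$ times with
$$S=\lceil\log_2(8N)\rceil,\quad\underline n=1+\lceil2^{21}cSHN\nu\rceil,\quad\bar n=1+2^{20}cHN^2\bar\nu.$$
By Lemma 2 and Markov's inequality, each of the events $\mathcal G^c$ and $\|\boldsymbol\zeta\|>1/(4N)$ has probability at most $2^{-8}/c$ in each run. If none occurs, every average is known within $3/(8N)$, and rounding $N\boldsymbol\phi_i$ gives the sum. The frame count follows by substitution. ∎

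Let $Q=\lceil\sqrt{50Nd\kappa}\rceil$, let $q$ be a prime in $(2NQ,4NQ]$, and put $T=T(10\lceil\log_2q\rceil)$. By summing binary expansions, the nodes can add vectors in $\mathbb F_q^{2d+8}$ in $T$ frames, with failure probability at most $1/128$. We identify $\mathbb F_q$ with the integers in $(-q/2,q/2)$.

### B. A gradient method driven by integer sums

We first describe an *ideal protocol*. In each round, every node submits a message in $\{-Q,\dots,Q\}^{d+1}$, and all nodes learn the exact sum. The list of sums is the *transcript*.

Fix an even number $J$ of iterations and the stepsizes
$$\eta_t=\frac1{2L}\ \ (t<J/2),\qquad\eta_t=\frac2{\mu(4\kappa+t-J/2)}\ \ (t\ge J/2).$$
Start from $\mathbf w_0$, the scale $s_{-1}=NLD$, and local estimates $\hat{\mathbf g}_{i,-1}=\mathbf 0$. Iteration $t$ is as follows.

1. Node $i$ averages $T$ gradient samples at $\mathbf w_t$ to get $\mathbf g_{it}$.
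2. The nodes try the scales $s=s_{t-1}/2,\ s_{t-1},\ 2s_{t-1},\dots$, one per round. If $\|\mathbf g_{it}-\hat{\mathbf g}_{i,t-1}\|_\infty>s$, node $i$ submits the flag $1$ and $\mathbf r_i=\mathbf 0$. Otherwise it submits the flag $0$ and the vector $\mathbf r_i$ obtained by independent unbiased rounding of the entries of $Q(\mathbf g_{it}-\hat{\mathbf g}_{i,t-1})/s$ to neighboring integers.
3. In the first round whose flags sum to zero, set $s_t=s$ and
$$\hat{\mathbf g}_{it}=\hat{\mathbf g}_{i,t-1}+\frac{s_t}Q\mathbf r_i,\qquad\mathbf w_{t+1}=\Pi\Big[\mathbf w_t-\frac{\eta_t}N\sum_i\hat{\mathbf g}_{it}\Big].$$

The transcript determines $s_t$, $\sum_i\hat{\mathbf g}_{it}$ and $\mathbf w_{t+1}$. The protocol stops after $R=3J$ rounds, and the nodes submit zeros once $J$ iterations are complete. The output is $\mathbf w_J$ if it has been reached, and $\mathbf w_0$ otherwise.

These rules define a message $\mathrm{msg}_i(\pi)$ for every finite sequence $\pi$ of alleged sums, correct or not. A node draws fresh randomness when it first evaluates $\mathrm{msg}_i(\pi)$. It stores the outcome and reuses it if $\pi$ recurs. This prevents channel errors from selecting among gradient samples.

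### C. Protection against failed sums

Let $b=d+2$. Fix matrices $\mathbf C_0,\mathbf C_1,\ldots\in\mathbb F_q^{(2b+4)\times b}$. The encoding of a sequence $\mathbf a_1,\mathbf a_2,\ldots\in\mathbb F_q^b$ has $p$th symbol $\sum_{p'\le p}\mathbf C_{p-p'}\mathbf a_{p'}$. Appendix B shows that the matrices can be chosen with the following property.

**(TC)** If two sequences first differ at $p'$, then for every $p\ge p'$ their encodings differ in at least half of the positions in $[p',p]$.

A sequence is *parsed* into a stack by reading its symbols in order. If the last coordinate of the $p$th symbol is zero, push $p$ together with the other $d+1$ coordinates. Otherwise, pop the top entry if there is one.

**Algorithm 2 (Coded NCOTA).** Given $K$, set $J=2\lfloor K/(48T)\rfloor$ and $R=3J$. If $J=0$, output $\mathbf w_0$. Otherwise run $4R$ blocks of $2T$ frames. In block $p$, node $i$ does the following.

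1. Parse its estimate of $(\sum_j\mathbf a_{jp'})_{p'<p}$ into a stack $(p_1,\pi_1),\dots,(p_n,\pi_n)$. *Accept* entry $l$ if its own label for block $p_l$ is $(\pi_1,\dots,\pi_{l-1})$.
2. If all entries are accepted, label block $p$ with $\pi=(\pi_1,\dots,\pi_n)$ and set $\mathbf a_{ip}=(\mathrm{msg}_i(\pi),0)$. Otherwise label it $\bot$ and set $\mathbf a_{ip}=(\mathbf 0,1)$. The first $T$ frames are reserved for gradient sampling.
3. Use the other $T$ frames to sum $\sum_{p'\le p}\mathbf C_{p-p'}\mathbf a_{ip'}$ over the network.
4. Estimate $(\sum_j\mathbf a_{jp'})_{p'\le p}$ by a sequence whose encoding is closest in Hamming distance to the $p$ results obtained so far.

At the end, the node parses the first $2R$ symbols of its final estimate. It takes the bottom $R$ entries as the transcript and returns the corresponding output. If there are fewer than $R$ entries, it returns $\mathbf w_0$.

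**Lemma 4.** *Algorithm 2 uses at most $K$ frames. It can be coupled with the ideal protocol so that, with probability at least $1-e^{-R/16}$, every node returns the ideal output.*

*Proof.* See Appendix B. ∎

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 2.** Each $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex, and $\mathbf w^*\in\mathcal W$.

**Assumption 3.** Gradient samples are unbiased and use fresh randomness, independent across calls and nodes. At any query points in $\mathcal W$, $\frac1N\sum_i\mathrm{var}(\mathbf g_i)\le\Sigma^{(2)}$.

Unlike [1], we do not require convex $f_i$ or an interior optimizer. Independence across nodes holds for the local minibatch sampling considered in [1]. As there, $\nabla^*=\max_i\|\nabla f_i(\mathbf w^*)\|$.

We write $\mathbf w_i^{(K)}$ for the output of node $i$ with budget $K$. The budget need not be known in advance. If the budgets $1,2,4,\dots$ are run in turn, the last run completed by frame $k$ has $K>k/4$.

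### B. Main convergence result

**Theorem 5.** *Under Assumptions 1–3, Algorithm 2 satisfies, for every $K\ge1$ and every node $i$,*
$$\mathbb E\|\mathbf w_i^{(K)}-\mathbf w^*\|^2\le\frac{C\,\Sigma^{(2)}}{\mu^2NK}+C\Big(D+\frac{\nabla^*}L\Big)^2e^{-K/\tau},\tag{5}$$
*where*
$$\tau=288\kappa T\le C\kappa\varrho^2(1+N\nu+N^2\bar\nu)\ln^6(2Nd\kappa).$$

*Proof.* See Appendix C. ∎

The first term of (5) does not depend on the channel, the graph or the heterogeneity $\nabla^*$. Under Rayleigh fading, Lemma 1 gives $\tau=\tilde{\mathcal O}(\kappa\varrho^2\beta^2N)$. The next result covers budgets much smaller than $N$.

**Theorem 6.** *In addition to Assumptions 1–3, suppose that the frame is $\beta$-regular and that gradient samples on $\mathcal W$ have norm at most $G$. If $K\ge C\kappa\varrho^2\beta^2\ln^5(dNK)$ for a sufficiently large $C$, then Algorithm 1 uses at most $K$ frames and*
$$\mathbb E\|\mathbf w_i^{(K)}-\mathbf w^*\|^2\le\frac{32\,\Sigma^{(2)}}{\mu^2NK}+\frac{C(\kappa\varrho\beta A)^2\ln^2(2N)}{NK}.\tag{6}$$

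*Proof.* See Appendix D. ∎

With the other parameters fixed, (6) decreases almost linearly in $N$ and applies after polylogarithmically many frames. The bound of [1] has no factor $1/N$, and its stepsize condition C2 takes order $N^2$ frames to be met.

### C. Converse and minimax rate

Let $\Gamma=ME\Lambda^*/N_0$ be the aggregate signal-to-noise ratio. A *scheme* is any rule that chooses gradient queries in $\mathcal W$, signals with $\|\mathbf x_j\|^2\le EM$, and outputs from each node's own observations. It may use identifiers, the average gains, common randomness and full-duplex reception. It is not given the fading realizations.

**Theorem 7.** *Let $\mathcal W$ be the ball of radius $r$ about $\mathbf 0$. Let $\Lambda_{ij}=\Lambda^*/(N-1)$ for $i\ne j$, with Rayleigh fading that is also independent across subcarriers. For a scheme using $K$ frames, write $\mathcal E=\frac1N\sum_i\mathbb E\|\mathbf w_i^{(K)}-\mathbf w^*\|^2$.*

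*(a) Some problem with exact gradients has*
$$\mathcal E\ge\frac{r^2\,e^{-4\Gamma^2K/N}}{200N(1+\Gamma^2K)}.$$

*(b) If $\Sigma^{(2)}\le4\mu^2r^2NK$, some problem satisfying Assumption 3 has $\mathcal E\ge\Sigma^{(2)}/(24\mu^2NK)$.*

*In both cases $\nabla^2f_i=\mu\mathbf I$, $\|\mathbf w^*\|\le r/2$, and gradient samples have norm at most $2\mu r+\sqrt{\Sigma^{(2)}}$.*

*Proof.* See Appendix E. ∎

Now let $\mathcal W$ be this ball. Fix $d,\mu,L,r,G,\Gamma$, a number $\varrho\ge1$, the codebook and $p_{\rm tx}$, and suppose $2\mu r+\sqrt{\Sigma^{(2)}}\le G$. Let $\mathcal E^*(N,K)$ be the infimum over schemes of the worst-case value of $\mathcal E$. The worst case ranges over:

- Rayleigh networks with $\max_i\sum_{j\neq i}\Lambda_{ij}\le\Lambda^*$ and $\rho_2\ge\Lambda^*/\varrho$;
- problems satisfying Assumptions 2–3 whose gradient samples have norm at most $G$.

**Theorem 8.** *There is a constant $C'$, depending only on the fixed parameters and not on $N$, $K$ or $\Sigma^{(2)}$, such that for $K\ge C'\ln^5(2N)$,*
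$$\frac{\Sigma^{(2)}+e^{-C'K/N}}{C'NK}\ \le\ \mathcal E^*(N,K)\ \le\ \frac{C'}{NK}\Big[\Sigma^{(2)}+\ln^2(2N)\exp\Big(-\frac K{C'N\ln^7(2N)}\Big)\Big].$$

*Proof.* The network of Theorem 7 has $\rho_2=N\Lambda^*/(N-1)$, so it belongs to the class. The condition in part (b) holds for large $C'$, because $\Sigma^{(2)}\le G^2$. Averaging (a) and (b) gives the lower bound.

By Lemma 1, $\beta$ depends only on the fixed parameters. Hence $\tau'=4\tau\ln(4N\tau)$ is at most a constant times $N\ln^7(2N)$. For $K\le\tau'$, use (6) and $1\le e\cdot e^{-K/\tau'}$. For $K>\tau'$, use (5), $\nabla^*\le G$, and
$$e^{-K/\tau}=e^{-K/(4\tau)}e^{-K/(4\tau)}e^{-K/(2\tau)}\le\frac1{4N\tau}\cdot\frac{4\tau}K\cdot e^{-K/\tau'}.\qquad∎$$

The channel's contribution thus has two regimes. Up to about $N$ frames it is of order $1/(NK)$, and no code improves on Algorithm 1 by more than logarithmic factors. After that it decays geometrically, with a time constant of about $N$ frames.

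### D. Unknown network parameters

The asymptotic rate of [1] holds without knowledge of network parameters. Our improvement also persists in that setting.

**Corollary 9.** *Under Assumptions 1–3, suppose the nodes can run the frame and know only $\mu,L,\mathcal W$ and an integer $B\ge\max\{N,\max_i\sum_{j\neq i}\Lambda_{ij},1/\rho_2,\Sigma^{(1)}\}$. Then (5) is achievable with $\tau$ replaced by a polynomial in $B$ whose coefficients depend on $d,\kappa,a$. If no such $B$ is known, the error*
$$\frac{C\,\Sigma^{(2)}}{\mu^2NK}+e^{-K/\ln K}$$
*is achievable for all sufficiently large $K$.*

*Proof.* Use $\Lambda^*=B$, $\varrho=B^2$ and $\nu=\bar\nu=1/(4a^2B)$. It remains to learn $N$.

In one *trial*, each node picks one of $8B^2$ slots uniformly at random. The nodes average the indicator vectors as in the proof of Lemma 3, with $B$ in place of $N$ in all parameters. This gives accuracy $3/(8B)$ with probability at least $127/128$. Each node then counts the entries above $1/(2B)$.

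Two nodes pick the same slot with probability at most $1/16$. Hence all counts equal $N$ with conditional probability at least $3/4$. A trial takes $\mathrm{poly}(B)$ frames.

Spend half of the budget on trials, and let each node take its most frequent count. By the Azuma–Hoeffding inequality, some node errs with probability at most $Ce^{-K/\mathrm{poly}(B)}$. In that case the squared error is still at most $D^2$. Running Algorithm 2 with the remaining budget proves the first claim.

For the second, take $B=\lceil\ln\ln(K+16)\rceil$. This is eventually a valid bound, and $\mathrm{poly}(B)=o(\ln K)$. ∎

## V. Conclusions

The rate $1/\sqrt k$ is not a limit of the NCOTA physical layer. The same frames support the centralized statistical rate plus a geometrically decaying term. On well-connected Rayleigh networks at a fixed aggregate signal-to-noise ratio, the channel's contribution to the minimax error is $e^{-k/N}/(Nk)$, up to constants and logarithms of $N$ in the prefactor and the exponent.

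Our bounds count frames and gradient samples. Algorithm 1 is computationally simple, but Algorithm 2 uses a non-explicit tree code with exhaustive decoding. The constants are large, and we make no numerical claims. We have not determined the optimal dependence on $\kappa$, $\varrho$ and $d$, or the minimax rate when $\Gamma$ grows with $N$.

## Appendix A: Proof of Lemma 2

Define $\mathbf e_i$ by the second formula in (4) in every step, whether or not the spread condition holds. The masks are fixed before the step, so the summands of $\mathbf e_i$ are martingale differences.

*Drift.* Let $\boldsymbol\zeta$ be the sum of $\frac1N\sum_i\mathbf e_i$ over all steps. It has mean zero, and orthogonality gives
$$\mathbb E\|\boldsymbol\zeta\|^2\le\sum_\ell\frac{2H\Delta_\ell^2\bar\nu}{n_\ell}\le\frac{128H\bar\nu}{\bar n}\sum_\ell2^{-\ell}\le\frac{256H\bar\nu}{\bar n}.$$

*Contraction.* Within stage $\ell$, stack the states and the noises of step $h$ as $N\times d$ matrices $\boldsymbol\Phi_h$ and $\mathbf E_h$. Put $\boldsymbol\Xi_0=\mathbf 0$ and $\boldsymbol\Xi_h=\mathbf P\boldsymbol\Xi_{h-1}+\mathbf E_h$. Let $\mathcal G$ be the event that, in every stage, all entries of $\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_H$ have magnitude at most $\Delta_\ell/64=2^{-\ell}/8$.

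We claim that, on $\mathcal G$, stage $\ell$ starts with spread at most $2^{-\ell}$. This holds for $\ell=0$; assume it for $\ell$. A stochastic matrix does not increase the spread. By induction on $h$, (4) therefore applies in every step of the stage, and $\boldsymbol\Phi_h=\mathbf P^h\boldsymbol\Phi_0+\boldsymbol\Xi_h$ has spread at most $\frac542^{-\ell}\le\Delta_\ell/4$.

Each centered column of $\boldsymbol\Phi_0$ has norm at most $\sqrt N2^{-\ell}/2$. Hence $\mathbf P^H\boldsymbol\Phi_0$ has spread at most $\sqrt Ne^{-H/(2\varrho)}2^{-\ell}\le2^{-\ell}/4$. Adding $\boldsymbol\Xi_H$ gives spread at most $2^{-\ell-1}$, which proves the claim.

Since $\mathbf P$ preserves averages, the final average on $\mathcal G$ is $\bar{\mathbf u}+\boldsymbol\zeta$. Every final state is within $2^{-S}$ of it in each coordinate.

*Probability of $\mathcal G^c$.* Let $\delta=2N\nu\Delta_\ell^2/n_\ell$. Since $\mathbf P$ has spectral norm $1$, the process $\|\boldsymbol\Xi_h\|_F^2+(H-h)\delta$ is a nonnegative supermartingale starting at $H\delta$. By the maximal inequality, it exceeds $(\Delta_\ell/64)^2$ with probability at most $2^{13}HN\nu/n_\ell$. Summing over stages gives the first bound.

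Now let the frame be $\beta$-regular. An entry of $n_\ell\boldsymbol\Xi_h/\Delta_\ell$ is a sum of at most $2Hn_\ell$ martingale differences $Y$. Each is a convex combination of masked noise entries, so conditionally $\mathbb Ee^{|Y|/\beta}\le2$. Thus $\mathbb E|Y|^p\le2\,p!\,\beta^p$, which gives $\mathbb Ee^{\lambda Y}\le e^{4\lambda^2\beta^2}$ for $|\lambda|\le1/(2\beta)$.

Apply Chernoff's bound with $\lambda=\pm1/(2^{10}H\beta^2)$. The sum exceeds $n_\ell/64$ in magnitude with probability at most $2\exp(-n_\ell/(2^{17}H\beta^2))$. A union bound over the $NdSH$ entries completes the proof. ∎

## Appendix B: Proof of Lemma 4

*Existence of the code.* Choose the matrices independently and uniformly. By linearity and time invariance, it suffices to consider sequences with $\mathbf a_1\ne\mathbf 0$. The $p$th code symbol is $\mathbf C_{p-1}\mathbf a_1$ plus a function of earlier matrices, so the code symbols are independent and uniform.

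More than half of the first $l$ symbols vanish with probability at most $2^lq^{-(b+2)l}$. There are at most $q^{bl}$ sequences of length $l$, and $\sum_{l\ge1}(2/q^2)^l<1$. Hence (TC) holds for some choice.

*Budget and coupling.* A node evaluates $\mathrm{msg}_i(\pi)$ only if every proper prefix of $\pi$ is already one of its labels. Each block therefore needs at most one new minibatch. The total length is $8RT=24JT\le K$.

Attach an independent random seed to every pair $(i,\pi)$, to be used at the first evaluation of $\mathrm{msg}_i(\pi)$. This does not change the law of Algorithm 2. Run the ideal protocol with the same seeds. It meets fresh seeds in every round, so it also has its intended law.

*Decoding errors.* Let $N_{\rm f}$ be the number of blocks in which some node obtains a wrong sum in step 3. By Lemma 3,
$$\mathbb Ee^{N_{\rm f}}\le\Big(1+\frac{e-1}{128}\Big)^{4R}\le e^{R/16}.$$
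Thus $N_{\rm f}\le R/8$ with probability at least $1-e^{-R/16}$. We assume this from now on.

By linearity, the correct results of step 3 form the encoding of the true sequence $(\sum_j\mathbf a_{jp})_p$. Suppose a node's estimate after block $p$ first errs at $p'$. By (TC) and minimum-distance decoding, at least a quarter of the blocks in $[p',p]$ failed.

Take the last $p$ at which some node errs, together with such an interval, and repeat to the left of that interval. The resulting disjoint intervals cover all times at which some node errs. Hence at most $4N_{\rm f}$ blocks begin with a wrong estimate at some node. Call these blocks *bad*.

Moreover, every final estimate is correct on its first $2R$ symbols, since otherwise $N_{\rm f}>R/2$.

*Progress.* Consider the stack parsed from the true sequence. Call an entry *valid* if all nodes would accept it. Validity does not change while the entry stays on the stack. Let $V$ be the number of consecutive valid entries from the bottom. By induction, these entries are the first $V$ sums of the ideal transcript, extended by zero rounds if necessary.

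Put $\Psi=2V-(\text{stack height})$. Every block changes $\Psi$ by at most $1$. In a block that is not bad, there are two cases:

- All entries are valid. Then all nodes use the same correct label, and a valid entry is pushed.
- Some entry is invalid. Then between $1$ and $N<q$ nodes submit $(\mathbf 0,1)$, and an entry above the bottom $V$ is popped.

In both cases $\Psi$ increases by $1$. After $2R$ blocks, $V\ge\Psi\ge2R-8N_{\rm f}\ge R$. Every node therefore recovers the ideal transcript. ∎

## Appendix C: Proof of Theorem 5

We use the standard contraction (see [1, Appendix B]): for $0\le\eta\le1/L$,
$$\|\mathbf w-\mathbf w^*-\eta\nabla F(\mathbf w)\|\le(1-\mu\eta)\|\mathbf w-\mathbf w^*\|.\tag{7}$$

Consider first the ideal protocol without the limit of $R$ rounds. Let $v=\Sigma^{(2)}/(NT)$ and define
$$b_0=(D+\nabla^*/L)^2,\qquad b_{t+1}=(1-\mu\eta_t)b_t+2\eta_t^2v.$$
Since $\eta_t\le1/(2L)$, we have $b_t\le2b_{t+1}$. We prove by induction that
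$$\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le b_t,\qquad\|s_t\|_{\mathbb E}\le10N(L\sqrt{b_t}+\sqrt v).\tag{8}$$

*The scale.* Let $\omega_t=\max_i\|\mathbf g_{it}-\nabla f_i(\mathbf w_t)\|$. Then $\mathbb E\omega_t^2\le N\Sigma^{(2)}/T=N^2v$. The search for the scale ensures
$$s_t\le\max\big\{s_{t-1}/2,\ 2\max_i\|\mathbf g_{it}-\hat{\mathbf g}_{i,t-1}\|_\infty\big\}.$$
In particular $s_0\le NLD/2+2L\sqrt{b_0}+2\omega_0$, so (8) holds at $t=0$.

For $t\ge1$, we have $\|\hat{\mathbf g}_{i,t-1}-\mathbf g_{i,t-1}\|_\infty\le s_{t-1}/Q$ and $Q\ge4$. Therefore
$$s_t\le s_{t-1}/2+2L\|\mathbf w_t-\mathbf w_{t-1}\|+2\omega_t+2\omega_{t-1}.$$
Assume (8) at $t-1$ and its first part at $t$. Minkowski's inequality gives
$$\|s_t\|_{\mathbb E}\le(5\sqrt2N+2+2\sqrt2)L\sqrt{b_t}+9N\sqrt v.$$
Since $N\ge2$, this implies the second part of (8) at $t$.

*The iterate.* Assume (8) at $t$. The flags do not depend on the rounding in the current iteration. Given the past and the minibatch gradients, the accepted rounding errors are thus independent and centered, with variance at most $1/4$ per entry.

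It follows that $\frac1N\sum_i\hat{\mathbf g}_{it}$ is conditionally unbiased for $\nabla F(\mathbf w_t)$. Its mean-square error is at most
$$v+\frac{d\,\mathbb Es_t^2}{4NQ^2}\le v+\frac{50Nd}{Q^2}(L^2b_t+v)\le2v+\mu Lb_t.$$
By (7), nonexpansiveness of $\Pi$, and $(\mu+L)\eta_t\le1$,
$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^*\|^2\le[(1-\mu\eta_t)^2+\mu L\eta_t^2]b_t+2\eta_t^2v\le b_{t+1}.$$
This completes the induction.

*Solving the recursion.* The constant stepsize gives $b_{J/2}\le e^{-J/(4\kappa)}b_0+v/(\mu L)$. For $t\ge J/2$, put $x=4\kappa+t-J/2$. The inequality $(1-\frac2x)\frac8x+\frac8{x^2}\le\frac8{x+1}$ shows inductively that $b_t\le e^{-J/(4\kappa)}b_0+8v/(\mu^2x)$. Hence
$$b_J\le e^{-J/(4\kappa)}b_0+\frac{16v}{\mu^2J}.$$

*The round limit.* Iteration $t$ takes $2+\log_2(s_t/s_{t-1})$ rounds, so the total is $2J+\log_2(s_{J-1}/s_{-1})$. By (8) and Markov's inequality, this exceeds $3J$ with probability at most
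$$\frac{4^{-J}\,\mathbb Es_{J-1}^2}{(NLD)^2}\le\frac{200\cdot4^{-J}(2b_J+v/\mu^2)}{D^2}.$$

*Conclusion.* All outputs lie in $\mathcal W$. Exceeding the round limit, or a failure of the coupling in Lemma 4, therefore costs at most $D^2$ in squared error. For $J\ge2$,
$$\mathbb E\|\mathbf w_i^{(K)}-\mathbf w^*\|^2\le C\Big(b_J+\frac v{\mu^2J}\Big)+D^2e^{-3J/16}\le C\Big(b_0e^{-J/(6\kappa)}+\frac v{\mu^2J}\Big).$$
In this case $J\ge K/(48T)$, which gives (5). If $J=0$, then $K<\tau$ and (5) follows from the bound $D^2$. The estimate of $\tau$ follows from Lemma 3. ∎

## Appendix D: Proof of Theorem 6

*Budget.* Since $\sum_tK_t\le K/4$, the algorithm uses at most $K/2+J(1+2HS(\underline n+1))$ frames. The hypothesis on $K$ implies $H,S\le K$. The second term is then at most an absolute constant times $\kappa\varrho^2\beta^2\ln^5(dNK)$, and hence at most $K/2$.

*A reference sequence.* Let $\mathcal G_t$ and $\boldsymbol\zeta_t$ be given by Lemma 2 in iteration $t$. Define $\bar{\mathbf w}_0=\mathbf w_0$ and
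$$\bar{\mathbf w}_{t+1}=\Pi\Big[\frac1N\sum_i(\mathbf w_{it}-\mathbf g_{it}/L)+A\boldsymbol\zeta_t\Big].$$
The distance $\|\mathbf w_{i,t+1}-\bar{\mathbf w}_{t+1}\|$ is at most $A\sqrt d\,2^{-S}$ on $\mathcal G_t$, and at most $D$ otherwise. The choice of $\underline n$ gives $\mathbb P(\mathcal G_t^c)\le1/(NK)$. Therefore, for all $i$ and $t$,
$$\mathbb E\|\mathbf w_{it}-\bar{\mathbf w}_t\|^2\le\frac{2A^2}{NK}.\tag{9}$$

*One iteration.* The argument of the projection equals
$$\bar{\mathbf w}_t-\nabla F(\bar{\mathbf w}_t)/L+\boldsymbol\delta_t-\boldsymbol\epsilon_t/L+A\boldsymbol\zeta_t.$$
Here $\boldsymbol\epsilon_t$ is the average gradient error, and $\boldsymbol\delta_t$ is determined by the past. Smoothness gives $\|\boldsymbol\delta_t\|\le\frac2N\sum_i\|\mathbf w_{it}-\bar{\mathbf w}_t\|$, so (9) yields $\mathbb E\|\boldsymbol\delta_t\|^2\le8A^2/(NK)$.

The vectors $\boldsymbol\epsilon_t$ and $\boldsymbol\zeta_t$ are successive martingale differences, with
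$$\mathbb E\|\boldsymbol\epsilon_t\|^2\le\frac{\Sigma^{(2)}}{NK_t},\qquad\mathbb E\|\boldsymbol\zeta_t\|^2\le\frac{2^{10}H^2\beta^2}{NK_t}.$$
Let $\varepsilon_t=\mathbb E\|\bar{\mathbf w}_t-\mathbf w^*\|^2$. We use (7), the convexity bound $((1-\frac1\kappa)x+y)^2\le(1-\frac1\kappa)x^2+\kappa y^2$, and $1-\frac1\kappa\le\alpha^2$. These give
$$\varepsilon_{t+1}\le\alpha^2\varepsilon_t+\frac{8\kappa A^2}{NK}+\frac{\Sigma^{(2)}/L^2+2^{10}A^2H^2\beta^2}{NK_t}.$$

*Unrolling.* We have
$$\alpha^{2J}\le\frac1{NK},\qquad\sum_{l\ge0}\alpha^{2l}\le2\kappa,\qquad\sum_{t=0}^{J-1}\frac{\alpha^{2(J-1-t)}}{K_t}\le\frac{16\kappa^2}K.$$
Consequently,
$$\varepsilon_J\le\frac{16\Sigma^{(2)}}{\mu^2NK}+\frac{C(\kappa AH\beta)^2}{NK}.$$
By (9), $\mathbb E\|\mathbf w_{iJ}-\mathbf w^*\|^2\le2\varepsilon_J+4A^2/(NK)$. Since $H\le C\varrho\ln(2N)$, (6) follows. ∎

## Appendix E: Proof of Theorem 7

Let $\mathbf e$ be a unit vector. We allow every node to receive in every frame, and represent silence by $\mathbf x_j=\mathbf 0$.

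### E.I. Proof of (a)

Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $[-1,1]$, and set $f_i(\mathbf w)=\frac\mu2\|\mathbf w-\frac r2\theta_i\mathbf e\|^2$. Then $\mathbf w^*=\frac r{2N}\sum_i\theta_i\mathbf e$.

We bound the Bayes risk of node $1$. The argument applies to every node, so it also bounds the average of $\mathcal E$ over $\theta$, and hence $\mathcal E$ for some fixed $\theta$.

Let $n=N-1$. Let $\mathcal Y$ consist of all signals received by all nodes, together with the scheme's randomness. The output of node $1$ is a function of $(\mathcal Y,\theta_1)$.

*Information leaving one node.* Fix $j$. Given the randomness, the other parameters $\theta_{-j}$ and all earlier receptions, the current signals of all nodes other than $j$ are determined. Given all current signals, the received entries in (1) are independent centered complex Gaussians.

Compare their law with the law obtained when $\mathbf x_j=\mathbf 0$. At each other receiver, node $j$ raises the variance on subcarrier $m$ from some $V\ge N_0$ to $V+u$, where $u=\Lambda^*|[\mathbf x_j]_m|^2/n$. The resulting Kullback–Leibler divergence is
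$$\frac uV-\ln\Big(1+\frac uV\Big)\le\frac{u^2}{2N_0^2}.$$
Since $\sum_m|[\mathbf x_j]_m|^4\le(EM)^2$, the total over the $n$ receivers and all subcarriers is at most $\Gamma^2/(2n)$.

The reference law does not depend on $\theta_j$, so this also bounds the conditional mutual information in one frame. By the chain rule,
$$I(\theta_j;\mathcal Y,\theta_{-j})\le\iota:=\frac{K\Gamma^2}{2n}.$$

Put $\hat\theta_j=\mathbb E[\theta_j|\mathcal Y,\theta_{-j}]$ and $\delta_j=\theta_j-\hat\theta_j$. Pinsker's inequality and the Gaussian maximum-entropy bound give, respectively,
$$\mathbb E\hat\theta_j^2\le2\iota,\qquad\mathbb E\delta_j^2\ge\frac{4e^{-2\iota}}{2\pi e}\ge\frac{e^{-2\iota}}5.\tag{10}$$

*From single nodes to the sum.* Let $\Theta=\sum_{j\ge2}\theta_j$ and $U=\sum_{j\ge2}\delta_j$. Let $\hat\Theta$ be any square-integrable function of $(\mathcal Y,\theta_1)$. Each $\delta_j$ is orthogonal to all square-integrable functions of $(\mathcal Y,\theta_{-j})$. Therefore
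$$\mathbb E[U(\Theta-\hat\Theta)]=\sum_{j\ge2}\mathbb E\delta_j^2\ge\frac{ne^{-2\iota}}5.$$

For $l\ne j$, we have $\mathbb E[\theta_l\hat\theta_j]=\mathbb E[\theta_l\theta_j]=0$, and likewise with $l$ and $j$ exchanged. Expanding the product and using (10) gives
$$\mathbb E[\delta_l\delta_j]=\mathbb E[\hat\theta_l\hat\theta_j]\le2\iota.$$
Hence $\mathbb EU^2\le n+2n^2\iota=n(1+\Gamma^2K)$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\Theta-\hat\Theta)^2\ge\frac{n\,e^{-4\iota}}{25(1+\Gamma^2K)}.$$
Apply this with $\hat\Theta=\frac{2N}r\mathbf e^\top\mathbf w_1^{(K)}-\theta_1$. Multiplying by $r^2/(4N^2)$ and using $n\ge N/2$ proves (a).

### E.II. Proof of (b)

This is the classical two-point argument. Let $\sigma=\sqrt{\Sigma^{(2)}}$ and $\epsilon=1/(4\sqrt{NK})$. Every gradient sample at $\mathbf w$ is $\mu\mathbf w-\sigma X\mathbf e$, where $X\in\{-1,1\}$ is drawn afresh. The mean of $X$ is $\epsilon$ in one problem and $-\epsilon$ in the other. The optimizers are $\pm\delta\mathbf e$, where $\delta=\sigma\epsilon/\mu\le r/2$.

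The network draws at most $NK$ samples. The divergence between the two laws of all observations is therefore at most
$$NK\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3NK\epsilon^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is less than $1/3$.

For every $\mathbf w$, $\|\mathbf w-\delta\mathbf e\|^2+\|\mathbf w+\delta\mathbf e\|^2\ge2\delta^2$. Integrating against the minimum of the two laws shows that the mean of the two errors is at least $\frac23\delta^2=\Sigma^{(2)}/(24\mu^2NK)$. ∎
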